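# SMOOTHING BY EXOGENOUS NOISE IN PATHWISE STOCHASTIC CONTROL AND AN EXPONENTIAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much regularity the value function of a pathwise stochastic control problem can gain from the noise on which the cost is conditioned. The drift is bounded, Lipschitz, and controlled in arbitrary directions. The controlled diffusion is elliptic only along a fixed family of smooth vector fields. Suppose that these fields, together with their brackets of order at most $k$ with the smooth exogenous noise fields, span the state space uniformly. We show that, for every bounded continuous terminal cost $H$, the value function at time $s<T$ is Lipschitz with constant $C(\omega)\|H\|_\infty(T-s)^{-N}$, for any $N>2^{k-1}$. We then show that exponential growth of $N$ is unavoidable. For odd $k\ge3$ there is a system with linear noise fields and Lipschitz drift that requires $N\ge 2^{(k-3)/2}+1$, although without its drift the exponent is $(k+1)/2$. For affine noise fields and constant diffusion fields, our estimate depends on the drift only through its Lipschitz constant, and any such estimate requires $N\ge 2^{k-3}+1$ when $k\ge2$. Two further examples show that the value function need not be differentiable when $k=2$, and that a bracket condition for each separate control value is not sufficient.

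**Key words.** pathwise stochastic control, stochastic HJB equation, Doss–Sussmann transformation, Hörmander condition, gradient estimate, Norris lemma

**AMS subject classifications.** 93E20, 60H15, 35H10, 35B65

## 1. Introduction.

In the pathwise control problem of Lions and Souganidis [19] and Buckdahn and Ma [3], the state is driven by two independent Brownian motions $W$ and $B$, and the cost is averaged over $W$ only. A simple instance is

$$
\begin{cases}
dX^0_t=b_0(X_t,\alpha_t)\,dt+a(X_t,\alpha_t)\,dW_t,\\
dX^1_t=b_1(X_t,\alpha_t)\,dt+X^0_t\circ dB_t,
\end{cases}\tag{1.1}
$$

with $a$ bounded away from zero. One may think of $X^0$ as the inventory of a dealer, moved by the order flow $W$, and of $X^1$ as the dealer's account when the price follows $B$. The value function is

$$
V(s,x)=\operatorname*{essinf}_{\alpha}E\{H(X_T^{s,x,\alpha})\mid\mathcal F^B_T\},\tag{1.2}
$$

where $\alpha$ ranges over the controls adapted to $W$. Its stochastic Hamilton–Jacobi–Bellman (HJB) equation is fully nonlinear and degenerate, and $B$ enters it only through a transport term.

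The known continuity estimates for $V$ are inherited from $H$. Theorem 5.3 of [3] gives a Lipschitz bound up to an additive error $\varepsilon$, with a constant that depends on $\varepsilon$ through the modulus of continuity of $H$. Friz, Lê, and Zhang [11], following the rough path approach of Diehl, Friz, and Gassiat [9], obtain an explicit modulus for $V$ in terms of that of $H$. Some such dependence is necessary in general. If $b=0$, the last term of (1.1) is deleted, and $H$ depends only on $x^1$, then $V=H$. We study how far these results improve when the exogenous noise turns the directions in which $W$ acts.

Our assumption is that the diffusion is uniformly elliptic along fixed smooth fields $\Sigma_i$, and that these fields and their brackets of order at most $k$ with the fields of $B$ span uniformly. In (1.1) this holds with $k=1$. The drift is only bounded and Lipschitz. Under the boundedness assumptions of section 2, we prove that

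$$
|V(s,x)-V(s,x')|\le C(\omega)\,\|H\|_\infty\,(T-s)^{-N}|x-x'|\tag{1.3}
$$

for every $N>2^{k-1}$ (Theorem 4.1). Thus, before the terminal time, both the error $\varepsilon$ and the modulus of $H$ disappear. The roughness of $B$ is essential, since an admissible drift could cancel a bounded transport term if $B_t$ were replaced by $t$.

The exponent $2^{k-1}$ comes from iterating an inequality of Norris type. One might expect it to be an artifact, because Brownian scaling suggests $(k+1)/2$. Our main example shows that the exponential growth is real. If $N_k^*$ is the infimum of the exponents for which (1.3) holds for all systems in our class, then

$$
2^{\lfloor (k-3)/2\rfloor}+1\ \le\ N_k^*\ \le\ 2^{k-1},\qquad k\ge3.\tag{1.4}
$$

When the fields of $B$ are affine and the $\Sigma_i$ are constant, our constant $C(\omega)$ depends on the drift only through its Lipschitz constant. Among estimates with this property, the exponent $2^{k-1}$ is optimal up to a factor of four (Theorem 5.1).

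The lower bound rests on the fact that a bounded drift can hold a process of small volatility $f$ within a distance of order $f^2$ from zero. Along a chain $dX^j=\alpha^jdt+X^{j-1}dB^j$, sizes are therefore squared at every link. This alone does not make $V$ steep, because a controller who knows $B$ would rather speculate on it than keep the chain small. We make speculation unprofitable by penalizing the upper half of the chain. To prove that it is unprofitable, we run the same cascade backward in time and use it as a dual variable.

Without control, smoothing under conditional bracket conditions is classical. See Bismut and Michel [2], Chaleyat-Maurel and Michel [6], Krylov [18], Qiu [22] for backward equations, and Bugini, Coghi, and Nilssen [5] for a rough driver. The conditional Hörmander theorems admit more brackets than we do and yield $C^\infty$ regularity. They concern linear equations with smooth coefficients, however, and do not apply to an optimal feedback. For nonlinear equations without exogenous noise, Porretta and Priola [21] prove Lipschitz smoothing in the elliptic case. Crisan and Delarue [8] treat degenerate semilinear equations whose nonlinearity involves the gradient only along the diffusion fields. We have not found an estimate like (1.3), or a lower bound like (1.4), in earlier work.

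Several of our tools are borrowed. The passage from a field to its brackets follows the pathwise form of Norris's lemma [20] due to Hairer and Pillai [15]. The idea of compensating most of an initial displacement by a shift of the noise, and then iterating, is that of Hairer and Mattingly [14]. Here the shift must be adapted, as in coupling by change of measure [13]. We obtain it from the duality between controlled linear SDEs and backward SDEs (cf. [4]).

Section 2 contains the assumptions and the reduction to a frozen path of $B$. Section 3 gives an observability estimate, from which (1.3) is derived in section 4. The lower bounds are proved in section 5. The appendix shows that Lipschitz continuity cannot be improved to differentiability when $k\ge2$, and that the fields $\Sigma_i$ cannot be allowed to depend on the control.

## 2. Problem formulation and preliminaries.

Let $W$ and $B$ be Brownian motions of dimensions $d$ and $m$, defined on the two factors of a product probability space. Let $U$ be a compact metric space, and let $\mathcal A$ be the set of $U$-valued processes that are progressively measurable for the augmented filtration $\mathbf F^W$ of $W$. The state equation is

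$$
dX_t=b(X_t,\alpha_t)\,dt+\sigma(X_t,\alpha_t)\,dW_t+\sum_{i=1}^m\theta_i(X_t)\circ dB^i_t,\qquad X_s=x\in\mathbb R^n,\tag{2.1}
$$

and $V$ is given by (1.2) with $\alpha\in\mathcal A$. The following assumptions are always in force.

**(H1)** $\sigma(x,u)=\Sigma(x)a(x,u)$, where $\Sigma$ has columns $\Sigma_1,\dots,\Sigma_{d'}$ and $a$ is a $d'\times d$ matrix. The functions $b$ and $a$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$.

**(H2)** Either (a) the fields $\theta_i$ and $\Sigma_i$ are smooth and bounded, with bounded derivatives of all orders, or (b) the $\theta_i$ are affine and the $\Sigma_i$ are constant.

**(H3)** $H$ is bounded and continuous.

Write $[\theta,Z]=DZ\,\theta-D\theta\,Z$, and set

$$
\mathcal Z_0=\{\Sigma_1,\dots,\Sigma_{d'}\},\qquad \mathcal Z_{j+1}=\{[\theta_i,Z]:\ 1\le i\le m,\ Z\in\mathcal Z_j\}.
$$

For $k\ge1$, our nondegeneracy condition is the following.

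**(B$_k$)** There is $\lambda>0$ such that $aa^T\ge\lambda I$ and

$$
\sum_{j=0}^k\sum_{Z\in\mathcal Z_j}|\langle p,Z(x)\rangle|\ge\lambda|p|,\qquad x,p\in\mathbb R^n.
$$

Let $\eta_t$ be the flow of $d\eta=\sum_i\theta_i(\eta)\circ dB^i$, with $\eta_0$ the identity. Put $\Lambda_t(z)=[D\eta_t(z)]^{-1}$, and for a vector field $Z$ put $\widetilde Z(t,z)=\Lambda_t(z)Z(\eta_t(z))$.

**LEMMA 2.1.** *For almost every path of $B$, the following hold for every $\delta\in(0,1/8)$, with constants $C,c>0$ depending on the path.*

(i) *$D\eta$, $\Lambda$, and their spatial derivatives up to order two are bounded on $[0,T]\times\mathbb R^n$.*

(ii) *For each $j$ and $Z\in\mathcal Z_j$, uniformly in $z$ and $t\le r$,*
$$
\Big|\widetilde Z(r,z)-\widetilde Z(t,z)-\sum_i\widetilde{[\theta_i,Z]}(t,z)(B^i_r-B^i_t)\Big|\le C(r-t)^{1-\delta}.
$$

(iii) *For all $e\in\mathbb R^m$ and $0\le t<t+\tau\le T$,*
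$$
\frac1\tau\int_t^{t+\tau}|\langle e,B_r-B_t\rangle|\,dr\ge c\,\tau^{1/2+\delta}|e|.
$$

*Proof.* Almost surely, $B$ lifts to a geometric $\gamma$-Hölder rough path for every $\gamma\in(1/3,1/2)$. In case (H2)(a), the flow, its derivatives, and $\Lambda$ solve the formally differentiated rough equations, with bounds uniform in $z$ (see [10, Chapters 8 and 9] and [12, Chapter 11]). This gives (i) and the uniform expansions

$$
\begin{aligned}
\eta_r-\eta_t&=\textstyle\sum_i\theta_i(\eta_t)(B^i_r-B^i_t)+O((r-t)^{2\gamma}),\\
\Lambda_r-\Lambda_t&=-\textstyle\sum_i\Lambda_tD\theta_i(\eta_t)(B^i_r-B^i_t)+O((r-t)^{2\gamma}).
\end{aligned}
$$

Taylor's formula then gives (ii). In case (H2)(b), $Z$ is constant and $\Lambda$ solves a linear equation not involving $z$, so only the second expansion is needed.

For (iii) we use [15, Definition 3 and Theorem 1.1]. For $\vartheta\in(1/2,1)$ there is almost surely a $c>0$ such that, for every unit vector $e$, time $t'$, and $\varepsilon\le T/2$, some $r$ with $|r-t'|\le\varepsilon$ satisfies $|\langle e,B_r-B_{t'}\rangle|\ge c\varepsilon^\vartheta$. Apply this at the midpoint of $[t,t+\tau]$ with $\varepsilon=\tau/2$. The maximum of $|\langle e,B_r-B_t\rangle|$ on that interval is then at least $c'\tau^\vartheta$. By Hölder continuity, the function exceeds $c'\tau^\vartheta/2$ on a subinterval of length $c''\tau^{\vartheta/\gamma}$. Its mean is therefore at least a constant times $\tau^{\vartheta+\vartheta/\gamma-1}$. Taking $\vartheta$ and $\gamma$ close to $1/2$ proves (iii). □

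We now apply the Doss–Sussmann transformation of [3, section 3]. Set $\widetilde a(t,z,u)=a(\eta_t(z),u)$ and $\widetilde\sigma=\widetilde\Sigma\,\widetilde a$, with columns $\widetilde\sigma_i$, and let

$$
\widetilde b(t,z,u)=\Lambda_t(z)\Big\{b(\eta_t(z),u)-\frac12\sum_iD^2\eta_t(z)(\widetilde\sigma_i,\widetilde\sigma_i)\Big\}.
$$

By the Itô–Ventzell formula, $X_t=\eta_t(F_t)$, where

$$
dF_t=\widetilde b(t,F_t,\alpha_t)\,dt+\widetilde\sigma(t,F_t,\alpha_t)\,dW_t,\qquad F_s=z=\eta_s^{-1}(x).\tag{2.2}
$$

The same holds for Lipschitz feedback controls. Once the path of $B$ is frozen, such controls belong to $\mathcal A$.

For a frozen path as in Lemma 2.1, the coefficients of (2.2) are bounded, continuous, and uniformly Lipschitz in $z$. With $E^W$ denoting integration over $W$, define

$$
v(s,z)=\inf_{\alpha\in\mathcal A}E^WH(\eta_T(F_T^{s,z,\alpha})).
$$

**LEMMA 2.2** (cf. [3, Theorem 4.2] and [11]). *For each $(s,x)$, almost surely $V(s,x)=v(s,\eta_s^{-1}(x))$.*

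*Proof.* By independence, the conditional cost of $\alpha\in\mathcal A$ equals its cost in the frozen problem almost surely. For each frozen path, this cost is continuous in $\alpha$ for convergence in $dt\times dP$-measure, and $\mathcal A$ is separable in that topology. Hence $v$ is an infimum over a countable subset of $\mathcal A$ that does not depend on the path. It is therefore the essential infimum. □

From now on $V$ denotes this version. The frozen problem satisfies the classical Bellman principle [17, Chapter 3]:

$$
v(s,z)=\inf_\alpha E^Wv(t,F_t^{s,z,\alpha}),\qquad s\le t\le T.\tag{2.3}
$$

The infimum is the same over progressively measurable controls on any filtered probability space carrying a Brownian motion. From (2.3) and the usual SDE estimate,

$$
\operatorname{Lip}v(s,\cdot)\le C\operatorname{Lip}v(t,\cdot),\qquad s\le t,\tag{2.4}
$$

where $C$ depends only on $T$ and the Lipschitz constants of $\widetilde b$ and $\widetilde\sigma$. By Lemma 2.1(i), the Lipschitz constants of $V(s,\cdot)$ and $v(s,\cdot)$ are comparable, uniformly in $s$.

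## 3. An observability estimate.

In this section and the next we assume (B$_k$), freeze a path of $B$ as in Lemma 2.1, and write $E$ for $E^W$. We also assume temporarily that $\widetilde b$ and $\widetilde a$ have bounded continuous second derivatives in $z$. The constants $C$ will not depend on these second derivatives, nor on $s$, $h$, $z$, or $\alpha$.

Fix $0\le s<s+h\le T$ with $h\le1$, and fix a solution $F$ of (2.2). Put

$$
A_t=D\widetilde b(t,F_t,\alpha_t),\qquad \Gamma^i_t=D\widetilde\sigma_i(t,F_t,\alpha_t),\qquad\widetilde\sigma_t=\widetilde\sigma(t,F_t,\alpha_t).
$$

For $\pi\in L^2(\mathcal F^W_{s+h};\mathbb R^n)$ with $E|\pi|^2=1$, consider the adjoint equation

$$
dp_t=-\Big(A_t^Tp_t+\sum_i(\Gamma^i_t)^Tq^i_t\Big)dt+\sum_iq^i_t\,dW^i_t,\qquad p_{s+h}=\pi.\tag{3.1}
$$

Its coefficients are bounded. It therefore has a unique square-integrable adapted solution [23, Chapter 7], and

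$$
E\sup_t|p_t|^2+E\int_s^{s+h}|q_t|^2dt\le C.\tag{3.2}
$$

Set $Y^Z_t=\langle p_t,\widetilde Z(t,F_t)\rangle$, $h_j=2^{-j}h$, and

$$
y_j=\frac1h\sum_{Z\in\mathcal Z_j}E\int_s^{s+h_j}|Y^Z_t|\,dt.
$$

The next lemma passes from one level of brackets to the following one. It requires no regularity of the control.

**LEMMA 3.1.** *For $\delta\in(0,1/8)$, $0\le j<k$, and $0<\tau\le h_k$,*

$$
y_{j+1}\le C\big(\tau^{-1/2-\delta}\,y_j+\tau^{1/2-2\delta}\,h^{-1/2}\big).\tag{3.3}
$$

*Proof.* Fix $Z\in\mathcal Z_j$, $t\in[s,s+h_{j+1}]$, and $r\in[t,t+\tau]$. Note that $r\le s+h_j$. Apply Itô's formula on $[t,r]$ to $u\mapsto\langle p_u,\widetilde Z(r,F_u)\rangle$, keeping the time argument of $\widetilde Z$ fixed. The drift is

$$
-\Big\langle A^Tp+\sum_i(\Gamma^i)^Tq^i,\widetilde Z\Big\rangle+\Big\langle p,D\widetilde Z\,\widetilde b+\frac12\sum_iD^2\widetilde Z(\widetilde\sigma_i,\widetilde\sigma_i)\Big\rangle+\sum_i\langle q^i,D\widetilde Z\,\widetilde\sigma_i\rangle.\tag{3.4}
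$$

It is bounded by $C(|p|+|q|)$, and the stochastic integral is a martingale. Hence

$$
\big|E\{Y^Z_r|\mathcal F^W_t\}-\langle p_t,\widetilde Z(r,F_t)\rangle\big|\le C\,E\Big\{\int_t^{t+\tau}(|p_u|+|q_u|)\,du\,\Big|\,\mathcal F_t^W\Big\}.
$$

Let $Y'_t\in\mathbb R^m$ have components $Y_t^{[\theta_i,Z]}$. By Lemma 2.1(ii) and (3.2),

$$
E|\langle Y'_t,B_r-B_t\rangle|\le E|Y^Z_t|+E|Y^Z_r|+C\,E\int_t^{t+\tau}(|p_u|+|q_u|)\,du+C\tau^{1-\delta}.
$$

Average over $r$, and apply Lemma 2.1(iii) inside the expectation with $e=Y'_t$. Then integrate over $t$, divide by $h$, and sum over $Z$. Since $E\int_s^{s+h}(|p|+|q|)\,du\le Ch^{1/2}$, we obtain

$$
\tau^{1/2+\delta}y_{j+1}\le C\big(y_j+\tau h^{-1/2}+\tau^{1-\delta}\big).
$$

This implies (3.3). □

**PROPOSITION 3.2.** *For every $N>2^{k-1}$ there are $\delta,h_*,C_0>0$ such that, for $h\le h_*$ and $E|\pi|^2=1$,*

$$
|Ep_s|\le C_0h^\delta+C_0h^{-N}\Big(E\int_s^{s+h}|\widetilde\sigma_t^Tp_t|^2dt\Big)^{1/2}.\tag{3.5}
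$$

*Proof.* Put

$$
N_j=\Big(\frac12+\delta\Big)\Big(\frac{2-2\delta}{1-4\delta}\Big)^{k-j},\qquad 0\le j\le k.
$$

As $\delta\downarrow0$ we have $N_0\to2^{k-1}$. Fix $\delta\in(0,1/8)$ with $N_0\le N$.

Suppose first that $y_0>h^{N_0-1/2}$. Since $|\widetilde\sigma^Tp|\ge\sqrt\lambda\,|\widetilde\Sigma^Tp|$, the Cauchy–Schwarz inequality gives

$$
|Ep_s|\le C\le Ch^{1/2-N_0}y_0\le Ch^{-N}\Big(E\int_s^{s+h}|\widetilde\sigma_t^Tp_t|^2dt\Big)^{1/2}.
$$

Suppose next that $y_0\le h^{N_0-1/2}$. We show by induction that $y_j\le Ch^{N_j-1/2}$ for all $j\le k$. Given this bound for $j$, define $\tau$ by $\tau^{1/2-2\delta}=h^{N_{j+1}}$, so that $\tau^{1-\delta}=h^{N_j}$. Then $\tau$ is a power of $h$ with exponent greater than one, so $\tau\le h_k$ for small $h$. Both terms on the right of (3.3) are at most $Ch^{N_{j+1}-1/2}$, which completes the induction.

In particular $y_0+\dots+y_k\le Ch^\delta$. By (B$_k$) and Lemma 2.1(i),

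$$
\frac1{h_k}E\int_s^{s+h_k}|p_t|\,dt\le Ch^\delta .
$$

Since $|Ep_t-Ep_s|\le Ch^{1/2}$ by (3.1) and (3.2), it follows that $|Ep_s|\le Ch^\delta$. □

For a unit vector $e$ and a progressively measurable $\mathbb R^d$-valued process $w$, consider the linearized equation

$$
d\xi_t=(A_t\xi_t+\widetilde\sigma_tw_t)\,dt+\sum_i\Gamma^i_t\xi_t\,dW^i_t,\qquad\xi_s=e.\tag{3.6}
$$

Write $\|w\|^2=E\int_s^{s+h}|w_t|^2dt$.

**COROLLARY 3.3.** *For $h\le h_*$ there is a bounded $w$ with $\|w\|\le C_0h^{-N}$ and $(E|\xi_{s+h}|^2)^{1/2}\le2C_0h^\delta$.*

*Proof.* The terminal values $\xi_{s+h}$ produced by all $w$ with $\|w\|\le C_0h^{-N}$ form a convex subset of $L^2$. Let $D$ be its distance from the origin. If $D>0$, there is a unit vector $\pi\in L^2$ such that $E\langle\pi,\xi_{s+h}\rangle\ge D$ for all these $w$. By Itô's formula,

$$
E\langle\pi,\xi_{s+h}\rangle=\langle Ep_s,e\rangle+E\int_s^{s+h}\langle\widetilde\sigma_t^Tp_t,w_t\rangle\,dt.
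$$

Minimizing over $w$ and using (3.5), we get

$$
D\le|Ep_s|-C_0h^{-N}\|\widetilde\sigma^Tp\|\le C_0h^\delta.
$$

Hence some admissible $w$ gives a terminal value of norm less than $2C_0h^\delta$. As $\xi_{s+h}$ depends continuously on $w$, we may truncate $w$. □

## 4. Lipschitz regularity of the value function.

We can now state the upper bound.

**THEOREM 4.1.** *Assume* (H1), (H2), *and* (B$_k$), *and let $N>2^{k-1}$. For almost every path of $B$ there is $C<\infty$ such that, for every bounded continuous $H$, all $0\le s\le t<T$, and all $x,x',z\in\mathbb R^n$,*

$$
|V(s,x)-V(s,x')|\le C\|H\|_\infty(T-s)^{-N}|x-x'|,\tag{4.1}
$$

$$
|v(s,z)-v(t,z)|\le C\|H\|_\infty(T-t)^{-N}(t-s)^{1/2}.\tag{4.2}
$$

*In case* (H2)(b), *the constant in* (4.1) *depends on $b$ only through its Lipschitz constant in $x$.*

The main step is the following lemma, in which the temporary smoothness assumption of section 3 is still in force. Write $L(t)=\operatorname{Lip}v(t,\cdot)$.

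**LEMMA 4.2.** *Let $H$ be Lipschitz with $\|H\|_\infty\le1$. After decreasing $h_*$ if necessary, we have, for $h\le h_*$,*

$$
L(s)\le2C_0h^\delta L(s+h)+C_0h^{-N}.\tag{4.3}
$$

*Proof.* Fix $z$, a unit vector $e$, and $\alpha\in\mathcal A$. Take $w$ and $\xi$ from Corollary 3.3. For $\rho>0$, let $F'$ solve

$$
dF'_t=\widetilde b(t,F'_t,\alpha_t)\,dt+\widetilde\sigma(t,F'_t,\alpha_t)(dW_t+\rho w_t\,dt),\qquad F'_s=z+\rho e.
$$

In this proof $K$ denotes constants that may depend on $h$ and on the second derivatives of the coefficients, but not on $z$, $e$, $\alpha$, or $\rho$.

Since $\widetilde\sigma$ is bounded and $\|w\|\le C_0h^{-N}$, Gronwall's lemma shows that $\Delta=F'-F$ satisfies $E\sup_t|\Delta_t|^2\le K\rho^2$. The remainder $R=\Delta-\rho\xi$ starts from zero and solves

$$
dR_t=(A_tR_t+f_t)\,dt+\sum_i(\Gamma^i_tR_t+g^i_t)\,dW^i_t,
$$

where $|f|\le K(|\Delta|^2+\rho|\Delta||w|)$ and $|g^i|\le K|\Delta|^2$. The Burkholder–Davis–Gundy inequality in $L^1$ gives

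$$
E\sup_t|R_t|\le Ch^{1/2}E\sup_t|R_t|+K\rho^2.
$$

For small $h_*$ the first term on the right can be absorbed. Therefore

$$
E|\Delta_{s+h}|\le2C_0h^\delta\rho+K\rho^2.\tag{4.4}
$$

Let $Q$ be the Girsanov measure under which $W+\rho\int w\,dt$ is a Brownian motion. Then $E\log(dP/dQ)=\rho^2\|w\|^2/2$. By Pinsker's inequality, $|E^Q\varphi-E\varphi|\le\rho\|w\|$ whenever $|\varphi|\le1$. Under $Q$, the process $F'$ is a controlled trajectory of (2.2). Using (2.3) and (4.4), we find

$$
\begin{aligned}
v(s,z+\rho e)&\le E^Qv(s+h,F'_{s+h})\\
&\le Ev(s+h,F_{s+h})+L(s+h)(2C_0h^\delta\rho+K\rho^2)+C_0h^{-N}\rho.
\end{aligned}
$$

Take the infimum over $\alpha$. By (2.3), the first term on the right becomes $v(s,z)$. The resulting bound is uniform in $z$ and $e$, so dividing a segment into pieces of length $\rho\to0$ proves (4.3). □

*Proof of Theorem 4.1.* First keep the assumptions of Lemma 4.2. Decrease $h_*$ so that $2C_0h_*^\delta\le2^{-N-1}$ and $2h_*\le T$. By (2.4),

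$$
S=\sup\{(T-s)^NL(s):\ 0<T-s\le2h_*\}
$$

is finite. Taking $h=(T-s)/2$ in (4.3) gives $S\le S/2+2^NC_0$, so $S\le2^{N+1}C_0$. Together with (2.4), this yields $L(s)\le C(T-s)^{-N}$ for all $s<T$.

To remove the smoothness assumption, mollify $\widetilde b$ and $\widetilde a$ in $z$. This preserves their bounds and Lipschitz constants. For a small mollification radius it also preserves $\widetilde a\widetilde a^T\ge\lambda I/4$. The constants $C_0$ and $h_*$ are thus uniform, and the value functions converge uniformly by the usual SDE estimate.

Next, a continuous $H$ with $\|H\|_\infty\le1$ is a locally uniform limit of Lipschitz functions bounded by one. The laws of $F_T^{s,z,\alpha}$ are tight uniformly in $\alpha$, so the value functions converge pointwise. By homogeneity in $H$, this proves (4.1). Inequality (4.2) follows from (2.3) and the bound $E|F_t-z|\le C(t-s)^{1/2}$.

Finally, the supremum norm of $\widetilde b$ enters the constant in (4.1) only through the term $D\widetilde Z\,\widetilde b$ in (3.4). In case (H2)(b) this term vanishes, and $\operatorname{Lip}\widetilde b\le C\operatorname{Lip}b$. □

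## 5. Exponential lower bounds.

Let $k\ge2$, $n=k+1$, $m=k$, and $d=1$. We number the coordinates from $0$ to $k$, with basis vectors $e_0,\dots,e_k$. Given an integer $0\le\ell\le k-2$ and a number $M\ge0$, let $U=[-1,1]^{\ell+1}$ and consider

$$
\begin{cases}
dX^0_t=M\alpha^0_t\,dt+dW_t,\\
dX^j_t=\alpha^j_t\,dt+X^{j-1}_t\circ dB^j_t,&1\le j\le\ell,\\
dX^j_t=X^{j-1}_t\circ dB^j_t,&\ell<j<k,\\
dX^k_t=-\displaystyle\sum_{j=\ell}^{k-2}\big(|X^j_t|\wedge(1+M)\big)\,dt+X^{k-1}_t\circ dB^k_t.
\end{cases}\tag{5.1}
$$

Here $\Sigma=e_0$, $a=1$, and $\theta_j(x)=\Theta_jx$ with $\Theta_j=e_je_{j-1}^T$. The Stratonovich integrals coincide with Itô integrals. Since $[\theta_j,e_{j-1}]=-e_j$, the system satisfies (H1), (H2)(b), and (B$_k$). The Lipschitz constant of its drift in $x$ is bounded independently of $M$.

The terminal cost is $H(x)=-g(x^k)$, where $g$ is odd and

$$
g(y)=\frac1{\log(\mathrm e+1/y)},\qquad y>0.
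$$

Thus $g$ is increasing, uniformly continuous, and bounded by one. Let $L_{\ell,M}(h)$ be the Lipschitz constant of $V(T-h,\cdot)$.

**THEOREM 5.1.** (i) *If $k=2\ell+1$ with $\ell\ge1$, then almost surely*

$$
\liminf_{h\downarrow0}\frac{\log L_{\ell,0}(h)}{\log(1/h)}\ \ge\ 2^{(k-3)/2}+1.
$$

(ii) *For every $k\ge2$, almost surely*

$$
\liminf_{h\downarrow0}\frac{\log\sup_{M\ge0}L_{0,M}(h)}{\log(1/h)}\ \ge\ 2^{k-3}+1.
$$

By Theorem 4.1, both of the corresponding upper limits are at most $2^{k-1}$. Since (B$_{k-1}$) implies (B$_k$), part (i) and Theorem 4.1 give (1.4).

*Remark 5.2.* If all drift terms are deleted from (5.1), then $X_T$ is conditionally Gaussian. The Lipschitz constant of $V(T-h,\cdot)$ is then at most $\|H\|_\infty|Q_h^{-1/2}|$, where $Q_h$ is the conditional covariance transported back to time $T-h$. By scaling, $Q_h$ has the law of $D_hQ_1D_h$, with $D_h=\operatorname{diag}(h^{(j+1)/2})_{0\le j\le k}$. The Lipschitz constant is thus $O(h^{-(k+1)/2})$ in probability.

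We divide the proof of Theorem 5.1 into three lemmas. In this section $E$ again denotes expectation over both $W$ and $B$. Constants $C$ are deterministic and independent of $h\le1$ and $M$, unless stated otherwise. For a process $f$ on an interval $I$ of length $h$, put

$$
\|f\|_r=\Big(\frac1hE\int_I|f_t|^r\,dt\Big)^{1/r}.
$$

Let $\chi(y)=\max(-1,\min(y,1))$.

**LEMMA 5.3.** *Let $\beta,\beta^0,\beta^1,\dots$ be independent Brownian motions on $[0,h]$.*

(i) *Let $f$ be progressively measurable, with $\|f\|_r<\infty$ for all $r$. If $\varepsilon,A>0$ and $dY=f\,d\beta-A\chi(Y/\varepsilon)\,dt$ with $Y_0=0$, then*

$$
\|Y\|_r\le\varepsilon+\frac r{2A}\|f\|_{2r}^2,\qquad r\ge1.
$$

(ii) *Fix $i\ge1$ and $\varepsilon=h^{2^{i-1}}$. Let $Y^0=\beta^0$ and*

$$
dY^j_t=Y^{j-1}_t\,d\beta^j_t-\mathbf 1_{\{j\le i\}}\,\chi(Y^j_t/\varepsilon)\,dt,\qquad Y^j_0=0,\quad j\ge1.\tag{5.2}
$$

*Then $\|Y^j\|_2\le Ch^{2^{i-1}+(j-i)/2}$ for $j\ge i$.*

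*Proof.* (i) Itô's formula for $|Y|^{r+1}$ gives

$$
A\,E\int_0^h|Y|^r|\chi(Y/\varepsilon)|\,dt\le\frac r2E\int_0^h|Y|^{r-1}f^2\,dt.
$$

Since $|Y|^r\le\varepsilon^r+|Y|^r|\chi(Y/\varepsilon)|$, Hölder's inequality yields

$$
\|Y\|_r^r\le\varepsilon^r+\frac r{2A}\|Y\|_r^{r-1}\|f\|_{2r}^2 .
$$

If $\|Y\|_r>\varepsilon$, divide by $\|Y\|_r^{r-1}$ to obtain the claim.

(ii) We have $\|Y^0\|_r\le C_rh^{1/2}$ for all $r$. By (i) and induction, $\|Y^j\|_r\le C_{j,r}h^{2^{j-1}}$ for all $j\le i$ and all $r$. For $j>i$, the Itô isometry gives $\|Y^j\|_2\le h^{1/2}\|Y^{j-1}\|_2$. □

We treat the two parts of the theorem together. Let $s=T-h$, and set

$$
\begin{aligned}
&\text{case (i):}&&k=2\ell+1,&&M=0,&&\mu=2^{\ell-1}+1;\\
&\text{case (ii):}&&\ell=0,&&M=h^{-2^{k-3}},&&\mu=2^{k-3}+1.
\end{aligned}
$$

We start (5.1) from $X_s=ye_k$. The number $y$ only translates the last coordinate. The first task is to keep this coordinate almost constant.

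**LEMMA 5.4.** *There is a Lipschitz feedback control, not involving $X^k$, for which $E|X^k_T-y|\le Ch^\mu$.*

*Proof.* In case (i), take $\alpha^j=-\chi(X^j/h^{\mu-1})$. Then $(X^0,\dots,X^{k-1})$ is the cascade (5.2) with $i=\ell$. In case (ii), take $\alpha^0=-\chi(MX^0)$, and use Lemma 5.3(i) with $f=1$, $A=M$, and $\varepsilon=1/M$. In both cases $\|X^\ell\|_2\le Ch^{\mu-1}$.

For $\ell<j<k$ we have $\|X^j\|_2\le h^{1/2}\|X^{j-1}\|_2$. Consequently,

$$
E|X^k_T-y|\le h\sum_{j=\ell}^{k-2}\|X^j\|_2+h^{1/2}\|X^{k-1}\|_2\le Ch\|X^\ell\|_2\le Ch^\mu.\qquad\square
$$

The second task is to show that no control can raise the last coordinate appreciably, even when it is chosen with full knowledge of $B$.

**LEMMA 5.5.** *There are an event $G$ and a random variable $R$, neither depending on $y$ or on the control, such that*

$$
P(G^c)\le Ch,\qquad E|R|\le Ch^\mu,
$$

*and the following holds. For almost every frozen path of $B$ and every $\alpha\in\mathcal A$, we have $X^k_T\le y+R$ almost surely on $G$.*

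*Proof.* Write $\eta_t(z)=\Phi_tz$. Let $\bar X$ be the solution of (5.1) with all drift terms deleted and $\bar X_s=0$. Put $\Xi=\sup_{r,t\le T}|\Phi_t\Phi_r^{-1}|$ and

$$
G=\Big\{\sup_{s\le t\le T}|\bar X_t|\le\tfrac12,\ \ kh\,\Xi\le\tfrac12\Big\}.
$$

Since $E\sup_t|\bar X_t|^2\le Ch$ and $E\,\Xi<\infty$, we have $P(G^c)\le Ch$. The coordinates $X^0,\dots,X^{k-1}$ are unaffected by $y$ and by the drift of $X^k$. Variation of constants therefore shows that, on $G$ and for every control,

$$
|X^j_t|\le\tfrac12+h\,\Xi\,(M+\ell)\le1+M,\qquad j<k.\tag{5.3}
$$

We now construct the dual variable. The process $\widehat B_u=B_T-B_{T-u}$ is a Brownian motion. Let $Y^0,\dots,Y^{k-1}$ solve (5.2) with $i=k-1-\ell$ and $\beta^j=\widehat B^{k-j}$. For $t\in[s,T]$ define

$$
p^k_t=1,\qquad p^j_t=Y^{k-1-j}_{T-t}\quad(0\le j<k),\qquad\nu^j_t=\mathbf 1_{\{\ell\le j\le k-2\}}\,\chi(p^j_t/\varepsilon).
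$$

These processes depend only on $B$, and $|\nu^j|\le1$. In reversed time, $\widehat p_u=p_{T-u}$ solves

$$
d\widehat p_u=\sum_j\Theta_j^T\widehat p_u\circ d\widehat B^j_u-\nu_{T-u}\,du,\qquad\widehat p_0=e_k.
$$

The fundamental matrix of the homogeneous equation is $(\Phi_T\Phi_{T-u}^{-1})^T$. For piecewise linear $B$ this is checked by differentiation, and it extends to Brownian motion by the Wong–Zakai theorem. Variation of constants gives

$$
\Phi_t^Tp_t=\Phi_T^Te_k-\int_t^T\Phi_r^T\nu_r\,dr.
$$

Now freeze $B$. Then $\Phi_t^Tp_t$ is deterministic and absolutely continuous, and $\langle p_t,X_t\rangle=\langle\Phi_t^Tp_t,F_t\rangle$. Integration by parts in (2.2) gives

$$
d\langle p_t,X_t\rangle=\big(\langle\nu_t,X_t\rangle+\langle p_t,b(X_t,\alpha_t)\rangle\big)dt+p^0_t\,dW_t .
$$

Since $p_T=e_k$ and $\langle p_s,X_s\rangle=y$, this reads

$$
\begin{aligned}
X^k_T=y&+\int_s^T\sum_{j=\ell}^{k-2}\Big(\nu^j_tX^j_t-|X^j_t|\wedge(1+M)\Big)dt\\
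&+\int_s^T\Big(Mp^0_t\alpha^0_t+\sum_{j=1}^\ell p^j_t\alpha^j_t\Big)dt+\int_s^Tp^0_t\,dW_t .
\end{aligned}
$$

By (5.3), the first integral is nonpositive on $G$. Thus $X^k_T\le y+R$ on $G$, where

$$
R=\int_s^T\Big(M|p^0_t|+\sum_{j=1}^\ell|p^j_t|\Big)dt+\int_s^Tp^0_t\,dW_t .
$$

As $p$ is independent of $W$,

$$
E|R|\le(Mh+h^{1/2})\|p^0\|_2+h\sum_{j=1}^\ell\|p^j\|_2 .
$$

In case (i) we have $i=\ell$, and Lemma 5.3(ii) gives $\|p^j\|_2\le Ch^{\mu-1+(\ell-j)/2}$ for $j\le\ell$. Since $M=0$ and $\ell\ge1$, it follows that $E|R|\le Ch^\mu$.

In case (ii) we have $i=k-1$ and $\|p^0\|_2\le Ch^{2^{k-2}}$. Since $2^{k-3}\ge1/2$,

$$
E|R|\le C\big(h^{1+2^{k-3}}+h^{1/2+2^{k-2}}\big)\le Ch^\mu.\qquad\square
$$

*Proof of Theorem 5.1.* Fix $\kappa\in(0,1)$, and let $\rho=h^{\mu-\kappa}$. Define

$$
\pi_1=P\{|X^k_T-y|>\rho\mid\mathcal F^B_T\},\qquad\pi_2=P\{G^c\cup\{R>\rho\}\mid\mathcal F^B_T\},
$$

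where $\pi_1$ is computed with the feedback of Lemma 5.4. By Markov's inequality, $E(\pi_1+\pi_2)\le Ch^\kappa$. Using that feedback from $y=2\rho$, and Lemma 5.5 from $y=-2\rho$, we obtain almost surely

$$
V(s,2\rho e_k)\le-g(\rho)+2\pi_1,\qquad V(s,-2\rho e_k)\ge g(\rho)-2\pi_2 .
$$

Let $h$ run through the negative powers of two. By the Borel–Cantelli lemma, almost surely $\pi_1+\pi_2\le h^{\kappa/2}$ for all small such $h$. On the other hand, $g(\rho)$ is of order $1/\log(1/h)$. Hence, eventually along this sequence,

$$
L_{\ell,M}(h)\ge\frac{g(\rho)}{4\rho}\ge h^{-\mu+2\kappa}.
$$

For $h/2\le h'\le h$, inequality (2.4) gives $L_{\ell,M}(h)\le C(\omega)L_{\ell,M}(h')$, with $C(\omega)$ independent of $M$. The lower limits in the theorem are therefore at least $\mu-2\kappa$. Letting $\kappa\downarrow0$ along a sequence completes the proof. □

*Remark 5.6.* For a single system, (1.4) places the base of the exponential growth between $\sqrt2$ and $2$. We have not determined it. The drift in (5.1) is Lipschitz, as in [3], but not differentiable, and we make no claim about the best exponent for a fixed smooth drift.

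## 6. Appendix (two counterexamples).

We first show that the conclusion of Theorem 4.1 cannot be strengthened to differentiability, even for smooth data. Let $U=[-1,1]$, and consider the planar system

$$
dX_t=dW^1_t+dB_t,\qquad dY_t=\alpha_t\,dt+(1-\cos X_t)\,dW^2_t,\qquad H(x,y)=\phi(y)=\mathrm e^{-y^2}.\tag{6.1}
$$

Here $\theta=\Sigma_1=\partial_x$, $\Sigma_2=(1-\cos x)\partial_y$, and $[\theta,[\theta,\Sigma_2]]=\cos x\,\partial_y$. Thus (H1)–(H3) and (B$_2$) hold. As in the Peano-type examples of [7], the drift dominates the noise over short times. The reflection argument below is classical (cf. [16]).

**THEOREM 6.1.** *For system* (6.1), *almost surely, for every $s<T$ there is $c>0$ such that*

$$
V(s,0,y)\le V(s,0,0)-c|y|,\qquad|y|\le1.
$$

*In particular, $V(s,\cdot)$ is not differentiable at the origin for any $s<T$.*

*Proof.* Freeze a $2/5$-Hölder path of $B$, fix $s<T$, and start from $(0,y)$. Expectations are over $W$. Put

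$$
f_t=1-\cos X_t,\qquad S_t=t-s+\int_s^tf_r\,dW^2_r,\qquad R^y=S_T+\max\Big(|y|,-\min_{[s,T]}S\Big).
$$

We claim that $V(s,0,y)=E\phi(R^y)$.

Given a control, let $\widehat W=\int\operatorname{sgn}(Y)\,dW^2$, with $\operatorname{sgn}0=-1$. Then $(W^1,\widehat W)$ is a Brownian motion. Define $\widehat S$ and $\widehat R^y$ as above, with $\widehat W$ in place of $W^2$. By Tanaka's formula, $|Y|$ is the Skorokhod reflection of $|y|+\widehat S-D$, where

$$
D_t=\int_s^t(1-\alpha_r\operatorname{sgn}Y_r)\,dr
$$

is nondecreasing. The explicit formula for the reflection gives

$$
\widehat R^y-D_T\le|Y_T|\le\widehat R^y .
$$

Since $\widehat R^y$ has the law of $R^y$, we get $V(s,0,y)\ge E\phi(R^y)$.

For the feedback $\alpha=\chi(Y/\varepsilon)$ we have $D_T\le\int_s^T\mathbf 1_{\{|Y_r|<\varepsilon\}}dr$. The occupation formula gives $E\int_s^T\mathbf 1_{\{|Y_r|<\varepsilon\}}f_r^2\,dr\le C\varepsilon$. The process $f$ is positive almost everywhere and does not depend on $\varepsilon$, so $ED_T\to0$ as $\varepsilon\to0$. This proves the claim.

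Now condition also on $W^1$. Then $f_t\le X_t^2/2\le K(t-s)^{4/5}$ for some finite $K$. Hence $\int_s^tf\,dW^2$ is a Brownian motion $\beta$ run with a deterministic clock bounded by $K^2(t-s)^{13/5}$. Since $5/13<1/2$, for every $\varepsilon>0$ there is positive probability that $|\beta_u|\le\varepsilon u^{5/13}$ throughout a given bounded interval. It follows that

$$
G=\Big\{\Big|\int_s^tf_r\,dW^2_r\Big|\le\frac{t-s}2\ \text{ for all }t\in[s,T]\Big\}
$$

has positive probability.

On $G$ we have $R^y=S_T+|y|$ and $(T-s)/2\le S_T\le3(T-s)/2$. Therefore $\phi(R^y)\le\phi(R^0)-c'|y|$ on $G$ for $|y|\le1$, with a constant $c'>0$. Off $G$ we still have $\phi(R^y)\le\phi(R^0)$. Taking expectations completes the proof. □

We do not know whether differentiability can fail under (B$_1$).

Our last example shows why the fields $\Sigma_i$ were required not to depend on the control. Let $X$, $Y$, and $W$ take values in $\mathbb R^2$, let $B$ be scalar, let $U=[-1,1]$, and consider

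$$
dX_t=dW_t,\qquad dY_t=\alpha_t\,dW_t+X_t\circ dB_t.\tag{6.2}
$$

This system satisfies (H1) and (H2)(b) with $\Sigma=I$. For each fixed $u\in U$, the columns $(e_i,ue_i)$ of $\sigma(\cdot,u)$ and their first brackets $-(0,e_i)$ with $\theta$ span $\mathbb R^4$, uniformly in $u$. Let $V_\varepsilon$ be the value function for $H_\varepsilon(x,y)=\min(|y|/\varepsilon,1)$.

**PROPOSITION 6.2.** *For system* (6.2), *almost surely, for all $s<T$ sufficiently close to $T$,*

$$
V_\varepsilon(s,0,0)=0\ \text{ for all }\varepsilon>0,\qquad\lim_{\varepsilon\downarrow0}V_\varepsilon(s,0,y)=1\ \text{ for all }y\ne0.
$$

*Hence $V(s,\cdot)$ has no modulus of continuity that depends on $H$ only through $\|H\|_\infty$.*

*Proof.* Freeze $B$, and take $s$ so close to $T$ that $|B_T-B_t|\le1$ on $[s,T]$. Starting from $(0,y)$,

$$
Y_T=y+\int_s^T(\alpha_t+B_T-B_t)\,dW_t .
$$

The control $\alpha_t=B_t-B_T$ gives $V_\varepsilon(s,0,0)=0$. For any control, the integral is a planar Brownian motion run with a clock bounded by $4T$. Thus $V_\varepsilon(s,0,y)$ is at least the probability that a planar Brownian motion from $y$ avoids the disc of radius $\varepsilon$ about the origin up to time $4T$. For $y\ne0$, this probability tends to one as $\varepsilon\downarrow0$, because points are polar. □

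## REFERENCES

[1] J.-M. Bismut, *Conjugate convex functions in optimal stochastic control*, J. Math. Anal. Appl., 44 (1973), pp. 384–404.

[2] J.-M. Bismut and D. Michel, *Diffusions conditionnelles. I. Hypoellipticité partielle*, J. Funct. Anal., 44 (1981), pp. 174–211.

[3] R. Buckdahn and J. Ma, *Pathwise stochastic control problems and stochastic HJB equations*, SIAM J. Control Optim., 45 (2007), pp. 2224–2256.

[4] R. Buckdahn, M. Quincampoix, and G. Tessitore, *A characterization of approximately controllable linear stochastic differential equations*, in Stochastic Partial Differential Equations and Applications VII, Chapman & Hall/CRC, Boca Raton, 2006, pp. 53–60.

[5] F. Bugini, M. Coghi, and T. Nilssen, *Malliavin calculus for rough stochastic differential equations*, arXiv:2402.12056.

[6] M. Chaleyat-Maurel and D. Michel, *Hypoellipticity theorems and conditional laws*, Z. Wahrsch. Verw. Gebiete, 65 (1984), pp. 573–597.

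[7] P.-É. Chaudru de Raynal, *Weak regularization by stochastic drift: Result and counter example*, Discrete Contin. Dyn. Syst., 38 (2018), pp. 1269–1291.

[8] D. Crisan and F. Delarue, *Sharp derivative bounds for solutions of degenerate semi-linear partial differential equations*, J. Funct. Anal., 263 (2012), pp. 3024–3101.

[9] J. Diehl, P. K. Friz, and P. Gassiat, *Stochastic control with rough paths*, Appl. Math. Optim., 75 (2017), pp. 285–315.

[10] P. K. Friz and M. Hairer, *A Course on Rough Paths*, 2nd ed., Springer, Cham, 2020.

[11] P. K. Friz, K. Lê, and H. Zhang, *Controlled rough SDEs, pathwise stochastic control and dynamic programming principles*, arXiv:2412.05698.

[12] P. K. Friz and N. B. Victoir, *Multidimensional Stochastic Processes as Rough Paths*, Cambridge University Press, Cambridge, 2010.

[13] A. Guillin and F.-Y. Wang, *Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality*, J. Differential Equations, 253 (2012), pp. 20–40.

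[14] M. Hairer and J. C. Mattingly, *A theory of hypoellipticity and unique ergodicity for semilinear stochastic PDEs*, Electron. J. Probab., 16 (2011), pp. 658–738.

[15] M. Hairer and N. S. Pillai, *Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths*, Ann. Probab., 41 (2013), pp. 2544–2598.

[16] N. Ikeda and S. Watanabe, *A comparison theorem for solutions of stochastic differential equations and its applications*, Osaka J. Math., 14 (1977), pp. 619–633.

[17] N. V. Krylov, *Controlled Diffusion Processes*, Springer, New York, 1980.

[18] N. V. Krylov, *Hörmander's theorem for stochastic partial differential equations*, St. Petersburg Math. J., 27 (2016), pp. 461–479.

[19] P.-L. Lions and P. E. Souganidis, *Fully nonlinear stochastic partial differential equations: Non-smooth equations and applications*, C. R. Acad. Sci. Paris Sér. I Math., 327 (1998), pp. 735–741.

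[20] J. Norris, *Simplified Malliavin calculus*, in Séminaire de Probabilités XX, Lecture Notes in Math. 1204, Springer, Berlin, 1986, pp. 101–130.

[21] A. Porretta and E. Priola, *Global Lipschitz regularizing effects for linear and nonlinear parabolic equations*, J. Math. Pures Appl., 100 (2013), pp. 633–686.

[22] J. Qiu, *Hörmander-type theorem for Itô processes and related backward SPDEs*, arXiv:1412.5481.

[23] J. Yong and X. Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*, Springer, New York, 1999.
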